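# Single-Trajectory Learning of Ex-BMDPs Without Mixing by Comparing Counterfactual Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot reset its environment must work out what it controls from one stream of observations. For Exogenous Block MDPs (Ex-BMDPs) with deterministic latent dynamics, the existing sample-complexity guarantee requires the uncontrollable noise to be a Markov chain that mixes within a known time. We show that learning the dynamics requires no assumption on how the noise evolves. Our algorithm, COIN (Comparisons of Open-loop Inputs under arbitrary Noise), uses a number of steps polynomial in the number of latent states, the number of actions, and the logarithm of the size of the encoder class, even if an oblivious adversary chooses the noise. It recovers the dynamics up to a time-varying relabeling of states, which is the exact limit of identifiability and suffices for bounded regret. When one action is known to leave the latent state unchanged, COIN recovers the dynamics up to isomorphism, and its sample complexity is optimal up to a logarithmic factor for large encoder classes.

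## 1 Introduction

A robot's camera records weather, passers-by and the aging of its own lens, along with the few variables that the robot can influence. The Ex-BMDP model (Efroni et al., 2022) describes this situation: each observation combines a small controllable state with temporally correlated noise.

To decide whether two observations share a controllable state, a learner needs samples whose noise is comparable. In episodic problems, resets supply such samples. Without resets, the STEEL algorithm of Levine et al. (2025a) obtains them by letting the noise mix. STEEL therefore takes a bound on the mixing time as input, and its sample complexity grows with that bound. It gives no guarantee for drifting or periodic noise. This leaves open a basic question: *does the noise have to mix for the latent dynamics to be learnable from a single trajectory?*

We show that it does not. Our starting point is the principle behind CRAFT (Levine et al., 2025b), an algorithm for offline, action-free data. When different agents face the same noise, the odds that a particular agent produced an observation depend only on its controllable state. A single trajectory contains only one agent, but the learner can list several possible behaviors and choose among them at random. These counterfactual agents finish at the same instant, so they face exactly the same noise.

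We build on this observation to obtain **COIN**. For $N$ latent states, $A$ actions and encoder class $\Phi$, we prove the following.

- COIN learns the latent dynamics in $\mathrm{poly}(N,A,\ln|\Phi|)$ steps under arbitrary noise. An anytime version of the guarantee tolerates occasional violations of determinism and realizability.
- The remaining ambiguity, a time-varying relabeling, cannot be removed by any learner and does not prevent optimal control.
- With a "wait" action and diameter $D$, the minimax sample complexity is $\tilde\Theta(DNA\ln|\Phi|)$ for large classes.

These results are statistical. COIN enumerates its hypothesis class (see Section 6).

## 2 Background

### 2.1 General Notation

Write $[N]=\{1,\dots,N\}$. The action set $\mathcal A$ has size $A$, and a *word* is a finite sequence of actions. An *automaton* is a map $T:\mathcal S\times\mathcal A\to\mathcal S$ with $\emptyset\ne\mathcal S\subseteq[N]$. The endpoint of the word $u$ from state $y$ is $T(y,u)$. A *pointed automaton* $(T,y)$ partitions any set of words into *blocks* with a common endpoint.

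### 2.2 Ex-BMDP Framework

The controllable state follows an unknown automaton, $s_{t+1}=T^*(s_t,a_t)$. An exogenous state $e_t$ evolves independently of the actions. The learner sees only an observation drawn from $\mathcal Q(s_t,e_t)$. An unknown encoder $\phi^*$ recovers $s_t$ from this observation.

### 2.3 Single-Trajectory Setting

The learner starts in an unknown state and can never reset. Call two pointed automata **equivalent**, written $(T,y)\approx(T',y')$, if for all words $u,v$ *of equal length*,

$$T(y,u)=T(y,v)\iff T'(y',u)=T'(y',v).\tag{1}$$

Thus, at each future time, the states of the two automata correspond under a bijection that does not depend on the actions taken. Equivalence is preserved when both automata are advanced by the same word.

The goal is to stop at some time $t$ and output a pointed automaton equivalent to $(T^*,s_t)$. The learner can then track the controllable state indefinitely, up to this relabeling.

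### 2.4 Technical Assumptions: Noise and Faults

We replace the exogenous process with an **arbitrary table** $(x_t(s))_{t,s}$, fixed before the interaction, that satisfies

$$\phi^*(x_t(s))=s.\tag{2}$$

At time $t$ the learner sees $x_t(s_t)$. This includes every exogenous process, Markov or not: draw the whole sequence $(e_t)$, and then draw each $x_t(s)\sim\mathcal Q(s,e_t)$.

We also allow *faults*. A fault at time $t$ moves the agent to an arbitrary state, replaces the displayed observation, or both. Faults may depend on everything that the learner has done or drawn so far.

### 2.5 Technical Assumptions: Realizability and Connectivity

The learner knows $N$ and a finite class $\Phi$ of encoders with values in $[N]$, such that $\phi^*\in\Phi$. No connectivity assumption is required, but prior knowledge improves the bounds. We consider three regimes, each with two parameters $m$ and $\ell$.

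| Regime | Prior knowledge about $T^*$ | $m$ | $\ell$ |
|---|---|---|---|
| I | None | $2N^2$ | $2N^2$ |
| II | Every state reaches every state in exactly $W\ge1$ steps | $\ell$ | $2W+\lfloor\log_2N\rfloor+1$ |
| III | A known action *wait* fixes every state, and all finite distances between states are at most $D$ | $1$ | $D+1$ |

In Regime III, words can be padded to equal length with waits. Equivalence then means isomorphism of the reachable parts.

Throughout, $\delta\in(0,1)$ and

$$J=NA+1,\qquad \Lambda=\ln(|\Phi|/\delta)+NA\ln(N+1).$$

## 3 Method

### 3.1 Intuition: Two Agents and One Coin

Let $u$ and $v$ be words of equal length. Toss a coin, play the selected word, and try to infer the coin from the final observation.

If the words lead to different states, $\phi^*$ reveals the coin. If they lead to the same state, both outcomes display the *same table entry*, so no fixed encoder can do better than guessing. Neither statement involves the distribution of the noise.

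#### 3.1.1 The comparison cannot simply be repeated

One toss settles nothing, because some encoder in a large class will guess correctly. With resets, we could repeat the comparison about $\ln|\Phi|$ times. Without them, we must first return to the starting state.

Recognizing a return, however, means comparing observations from different times. Noise can make a false encoder report a cycle of any length up to $N$. We therefore need a method that makes progress without repeating a comparison and without deciding its answer.

### 3.2 COIN: High-Level Description of Method

COIN keeps weights on hypotheses $h=(\phi,T)$ and works in rounds. Appendix B gives the full algorithm.

A round begins with a breadth-first search that takes no environment steps. The search lists families of equal-length words and asks how each hypothesis partitions them. It continues while more than half of the weight agrees on every partition. If the search finishes, all hypotheses in this majority are equivalent, and COIN *nominates* one of them.

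COIN then plays a random word $u$ from a random listed family. A hypothesis that correctly decodes the final observation assigns posterior probability $1/k$ to $u$, where $k$ is the size of its block containing $u$. Its weight is multiplied by approximately $1/\sqrt{k}$. A hypothesis that decodes incorrectly loses almost all its weight.

> **Side note on the square root.** With the multiplier $1/k$, hypotheses that invent distinctions could break even by guessing. With a constant multiplier, hypotheses that ignore real distinctions would never lose. The square root penalizes both errors.

Whenever a round has no correct nominee, at least half of the weight is wrong about some listed family. That weight falls in expectation relative to the true hypothesis, although the learner does not know which half it is.

### 3.3 Guarantees

A round starting at time $t$ is *successful* if it nominates a pointed automaton equivalent to $(T^*,s_t)$. Proofs are in Appendix C.

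**Theorem 3.1.** *Each round of COIN takes at most $\ell$ steps. For every table satisfying (2), with probability at least $1-\delta$, the following holds for all $n$. Among the first $n$ rounds, at most*

$$16mJ\,(\Lambda+20\,C_n\ln J)\tag{3}$$

*are unsuccessful, where $C_n$ is the number of faults during these rounds.*

*Without faults, COIN outputs an automaton equivalent to the truth within $(32mJ\Lambda+1)\ell$ steps, with probability at least $1-\delta$. In Regimes I, II and III respectively, this is*

$$O(N^5A\Lambda),\qquad O\big((W+\ln N)^2NA\Lambda\big),\qquad O\big((D+1)NA\Lambda\big).$$

The learned automaton is sufficient for control.

**Corollary 3.2.** *Suppose that there are no faults, $T^*$ is strongly connected, and the learner observes a deterministic reward $r(s_t,a_t)\in[0,1]$. Let $\rho^*$ be the largest mean reward of a cycle. There is a learner such that, with probability at least $1-\delta$, for all $n$,*

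$$n\rho^*-\sum_{t\le n}r(s_t,a_t)\le O(N^5A\Lambda+N^7A).$$

*In Regime III, the bound is $O((D+1)NA\Lambda)$.*

## 4 Hard Instances

Consider two automata on $\mathbb Z_3$. The actions of the first add $0$ and $1$, and those of the second add $1$ and $2$. They are not isomorphic, but a camera that rotates by one position per step makes either look like the other. Every equivalent pair can be confused in this way.

**Proposition 4.1.** *If $(T,y)\approx(T',y')$, there are tables for the two automata, realizable by a common class of two encoders, that produce identical observations under every action sequence.*

The product $DNA\ln|\Phi|$ is also unavoidable.

**Theorem 4.2.** *Let $q\ge2$ be a power of two, and let $d\ge1$, $A\ge3$ and $K\ge100$. There is a family of fault-free, strongly connected Regime III instances with*

$$|\Phi|=K,\qquad N=2q+d+1,\qquad D=2(d+\log_2q+1),$$

*with the following property. If a learner takes $n$ steps and succeeds with probability at least $3/4$ on every instance, then $B=\lceil(n+1)/d\rceil$ satisfies*

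$$B\ln(20B)\ge\frac{q(A-1)}{10}\ln\frac K{50}.$$

For large $q$ and $\log_2q\le d\le q$, this gives $n=\tilde\Omega(DNA\ln|\Phi|)$. It matches Theorem 3.1 in Regime III, up to a factor $\ln n$, whenever $\ln|\Phi|\ge NA\ln(N+1)$ and $\delta$ is constant.

## 5 Related Works

**Learning in Ex-BMDPs.** The closest result is STEEL (Levine et al., 2025a), which assumes mixing noise and deterministic, strongly connected dynamics. Predicting the identity of an agent is the idea of CRAFT (Levine et al., 2025b). Predicting the index of an open-loop path is the basis of the earlier episodic algorithm of Efroni et al. (2022). Both rely on many independent episodes.

Lamb et al. (2023) and Levine et al. (2024) study multistep inverse models without finite-sample guarantees. The latter work shows the importance of equal-length paths and periodicity. Mhammedi et al. (2024) treat stochastic latent dynamics using resets to previously seen observations.

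**Learning automata.** Rivest and Schapire (1993) learn automata without resets from reliable outputs and counterexamples. Bender et al. (2002) explore directed graphs using a pebble. Our learner has only a class of candidate labelings, all but one of which may be adversarial.

**Techniques.** Holding outcomes fixed and randomizing the treatment goes back to Fisher (1935). Square roots of likelihood ratios are standard in density estimation (Barron and Cover, 1991). Our search adapts halving with membership queries (Hegedüs, 1995), and our treatment of faults follows weighted majority (Littlestone and Warmuth, 1994). Lemma C.2(a) uses the partition-refinement argument of Moore (1956).

## 6 Discussion and Limitations

COIN does not replace STEEL for every purpose. When the noise mixes within a known time, STEEL needs only a classification oracle, and it returns an encoder that is accurate under the stationary noise distribution. Our setting has no stationary distribution, and we make no corresponding claim. Whether our guarantees can be achieved with a classification oracle is open.

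Our rate is tight only in Regime III, for large encoder classes. We do not know the optimal polynomial in the other regimes.

Finally, the latent dynamics must be deterministic apart from faults. By (3), faults of long-run frequency $\rho$ spoil at most a $320\,m\ell J\rho\ln J$ fraction of rounds in the long run, independently of $|\Phi|$. Fully stochastic latent dynamics are not addressed here.

## Appendix A: Hypothesis Classes and Realizability Assumptions

Let $\mathcal T$ contain all automata on subsets of $[N]$ that satisfy the prior knowledge of the chosen regime. Set $\mathcal H=\Phi\times\mathcal T$ and $h^*=(\phi^*,T^*)$. Each transition is either undefined or lies in $[N]$, so $|\mathcal T|\le(N+1)^{NA}$ and $\ln(|\mathcal H|/\delta)\le\Lambda$.

STEEL instead assumes a class $\mathcal F$ of binary classifiers that contains the indicator of each latent state. This gives an admissible $\Phi$. For each $(f_1,\dots,f_N)\in\mathcal F^N$, output the first $i$ with $f_i(x)=1$, or $N$ if there is none. Then $\ln|\Phi|\le N\ln|\mathcal F|$.

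## Appendix B: Algorithm

**Algorithm 1 (COIN).** Set $\beta=1/(8J^{3/2})$ and $w(h)=1$ for all $h\in\mathcal H$. Repeat the following round.

1. **Decode.** For $h=(\phi,T)$, let $y_h$ be the value of $\phi$ on the current observation. If this is not a state of $T$, use the smallest state of $T$. The *signature* of $h$ is the list of partitions that $(T,y_h)$ induces on the currently listed families. A *majority* is a signature holding more than half of the total weight.

2. **Search.**
   - *Regimes I and II.* Begin with the list $U_1=\mathcal A$. Given $U_1,\dots,U_j$, stop if there is no majority. Otherwise, let $R_j$ contain one word from each block of the majority's partition of $U_j$. If $j=\ell$, the search is *complete*. If $j<\ell$, append $U_{j+1}=R_j\mathcal A$ and continue.
   - *Regime III.* Begin with $R=\{\varepsilon\}$, where $\varepsilon$ is the empty word. The list is always the single family $U=\{\varepsilon\}\cup R\mathcal A$. Stop if there is no majority. If every majority block meets $R$, the search is *complete*. Otherwise, add to $R$ a shortest word of $U$ whose block misses $R$, and continue.

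3. **Nominate.** If the search is complete, nominate $(T,y_h)$ for some $h=(\phi,T)$ in the majority.

4. **Compare.** Whether or not there is a nominee, draw a listed family uniformly, and draw a word $u$ uniformly from it. Play $u$, padded with waits to length $D+1$ in Regime III. Let $x$ be the final observation.

5. **Update.** Let $k_h(u)$ be the size of the block containing $u$ in $h$'s partition of the drawn family. Multiply $w(h)$ by

$$\lambda_h=\beta+\frac{\mathbb 1\{\phi(x)=T(y_h,u)\}}{\sqrt{k_h(u)}}.\tag{4}$$

**Output in the fault-free case.** Let $b=\lfloor16mJ\Lambda\rfloor$ and stop after $2b+1$ rounds. Advance each nominee by all actions played since its nomination. Return a nominee that is equivalent to at least $b+1$ of the nominees, counting itself, or an arbitrary automaton if none exists.

## Appendix C: Proofs

### C.1 Preliminary Note

In the upper bounds, we fix the table. Expectations within a round are over the draws in Step 4, conditional on everything up to and including the round's first state and observation.

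### C.2 Comparison Lemma

**Lemma C.1.** *Suppose that a round has no faults and $u$ is uniform on a family $U$ with $|U|\le J$, whose words have equal length as played. If $h$ and $h^*$ partition $U$ identically, then $\lambda_h\le\lambda_{h^*}$. Otherwise,*

$$\mathbb E[\lambda_h/\lambda_{h^*}]\le1-\frac1{8J}.$$

*Proof.* The indicator in (4) equals one for $h^*$, which gives the first claim.

Let $V$ be a block of the true partition. All words in $V$ reach the same state at the same time, so they produce the same observation $x_V$. For $h=(\phi,T)$, define

$$V'=\{u\in U:\ T(y_h,u)=\phi(x_V)\}.$$

This set is either empty or a block of $h$'s partition. On $V$ we have $\lambda_{h^*}\ge|V|^{-1/2}$. Therefore

$$\mathbb E\frac{\lambda_h}{\lambda_{h^*}}\le\beta\sqrt J+\frac1{|U|}\sum_V|V\cap V'|\sqrt{\frac{|V|}{|V'|}},\tag{5}$$

where terms with $V'=\emptyset$ are zero.

Write $p=|V|$ and $i=|V\cap V'|$. Since $i\le|V'|$, each summand is at most $\sqrt{ip}\le p$. If the partitions differ, some $V$ is not a block of $h$, so $V'\ne V$. For this $V$ there are two cases.

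- If $i\le p-1$, the summand is at most $\sqrt{p(p-1)}\le p-\frac12$.
- If $i=p$, then $|V'|\ge p+1$. The summand is at most $p\sqrt{1-\frac1{p+1}}\le p-\frac{p}{2(p+1)}\le p-\frac14$.

Hence (5) is at most $\frac1{8J}+1-\frac1{4|U|}\le1-\frac1{8J}$. ∎

### C.3 Structural Lemmas

**Lemma C.2.** *Suppose that $(T,y)$ and $(T',y')$ satisfy (1) for all lengths up to $\ell$. They are equivalent in either of these cases:*

*(a) $\ell=2N^2$;*

*(b) both automata satisfy the Regime II condition and $\ell=2W+\lfloor\log_2N\rfloor+1$.*

*Proof.* (a) For each automaton, run two copies on a sequence of action pairs, and accept when the copies are in the same state. The disjoint union of the two resulting acceptors has at most $2N^2$ states.

Group these states by their acceptance behavior on inputs of length at most $j$. The grouping for $j+1$ refines the grouping for $j$ and is determined by it. So once one step makes no change, no later step does. There are fewer than $2N^2$ strict refinements. Thus $(y,y)$ and $(y',y')$, which agree through length $2N^2$, agree on all inputs.

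(b) Write $T_a=T(\cdot,a)$, and define $T'_a$ likewise. All states are reachable in exactly $n$ steps for every $n\ge W$. For $W\le n\le\ell$, the rule

$$\sigma_n(T(y,u))=T'(y',u),\qquad |u|=n,$$

therefore defines a bijection between the state sets. For $W\le n<\ell$,

$$\sigma_{n+1}T_a=T'_a\sigma_n.\tag{6}$$

Set $\alpha_n=\sigma_n^{-1}\sigma_{n+1}$. Equation (6) gives $\alpha_{n+1}T_a=T_a\alpha_n$ for $W\le n\le\ell-2$.

Call a permutation $\alpha^+$ a *successor* of a permutation $\alpha$ if $\alpha^+T_a=T_a\alpha$ for all $a$. Successors are unique, because every state has an incoming transition. They also respect composition. Hence the permutations with $j$ consecutive successors form a group $\Gamma_j$. These groups decrease with $j$, and

$$\Gamma_{j+1}=\{\alpha\in\Gamma_1:\alpha^+\in\Gamma_j\}.$$

So the chain is constant from the first time two consecutive groups coincide.

The $W$-th successor of $\alpha\in\Gamma_W$ sends $T(y,u)$ to $T(\alpha(y),u)$ for every $|u|=W$. It is thus determined by $\alpha(y)$. The homomorphism taking $\alpha$ to its $W$-th successor therefore has a kernel of index at most $N$ in $\Gamma_W$. This kernel lies in every $\Gamma_j$, since the identity is its own successor.

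Each strict decrease at least halves the group, so the chain is constant from index $W+\lfloor\log_2N\rfloor$ onward. The permutation $\alpha_W$ has $\ell-1-W=W+\lfloor\log_2N\rfloor$ consecutive successors, and so it has infinitely many.

Continue the sequence $(\alpha_n)$ with these successors, and extend $(\sigma_n)$ by $\sigma_{n+1}=\sigma_n\alpha_n$. Equation (6) persists by induction:

$$\sigma_{n+2}T_a=\sigma_{n+1}T_a\alpha_n=T'_a\sigma_n\alpha_n=T'_a\sigma_{n+1}.$$

Thus $T'(y',u)=\sigma_{|u|}(T(y,u))$ whenever $|u|\ge W$, which proves equivalence. ∎

**Lemma C.3.** *The search lists at most $m$ families, each with at most $J$ words of length at most $\ell$. If it is complete, all hypotheses with the majority signature have equivalent pointed automata.*

*Proof.* Two majorities must share a hypothesis. Each majority found during the search therefore extends the preceding ones.

*Regimes I and II.* A partition has at most $N$ blocks, so $|U_j|\le NA$. Suppose that the search is complete. Let $\pi(a)\in R_1$ represent the block of $a$. For $|u|=j<\ell$, let $\pi(ua)\in R_{j+1}$ represent the block of $\pi(u)a$.

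In every majority hypothesis, induction shows that $u$ and $\pi(u)$ have the same endpoint. Distinct elements of $R_j$ have distinct endpoints. So equal-length words $u,v$ of length at most $\ell$ share an endpoint exactly when $\pi(u)=\pi(v)$. Lemma C.2 now applies.

*Regime III.* At any stage with a majority, fix one of its hypotheses. All earlier choices agree with this hypothesis. The words of $R$ have distinct endpoints, so $|R|\le N$ and $|U|\le J$.

We claim that each word in $R$ is a shortest word to its endpoint. Suppose this holds before a word is added. Let $z$ be a nearest state not represented in $R$, at distance $j$. Its predecessor on a shortest path is represented by a word of length $j-1$, so $U$ contains a word of length $j$ ending at $z$. No shorter word reaches an unrepresented state. The added word thus has length $j$ and is shortest. It follows that words in $R$ have length at most $D$, and words in $U$ have length at most $D+1$.

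If the search is complete, set $\pi(\varepsilon)=\varepsilon$, and let $\pi(ua)\in R$ represent the block of $\pi(u)a$. As before, in every majority hypothesis, two words share an endpoint exactly when their images under $\pi$ agree. ∎

### C.4 Main Proof of Theorem 3.1

Set $c=1/(16mJ)$ and $\kappa=(1+\beta)/\beta$. At the start of round $i$, let

$$Z_i=\frac{\sum_hw(h)}{w(h^*)}.$$

Then $Z_1=|\mathcal H|$ and $Z_i\ge1$. All multipliers lie in $[\beta,1+\beta]$, so any update changes $Z_i$ by a factor in $[1/\kappa,\kappa]$.

Say that a round starting at time $t$ *starts cleanly* if its first observation is $x_t(s_t)$. For such a round, let $G_i$ be the value that $Z_{i+1}/Z_i$ would take with the same draws and no further faults. For other rounds, set $G_i=1$. Let $I_i$ indicate that round $i$ starts cleanly and is unsuccessful. This indicator is determined before the draws.

If $I_i=1$, at least half of the weight has a signature different from that of $h^*$. This is immediate when there is no majority. When there is an incorrect nominee, Lemma C.3 shows that $h^*$ is outside the majority.

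Each hypothesis with a different signature disagrees with $h^*$ on a family that is drawn with probability at least $1/m$. Lemma C.1 therefore gives

$$\mathbb E[G_i\mid\text{past}]\le1-cI_i.$$

So $\prod_{i\le n}G_i(1-c)^{-I_i}$ is a nonnegative supermartingale starting at one. By Ville's inequality, with probability at least $1-\delta$ it stays below $1/\delta$ for all $n$. Work on this event.

Let $F_n$ count the first $n$ rounds that contain a fault, including at their first or last time. Each time belongs to at most two rounds, so $F_n\le2C_n$. In a faulty round, $Z_{i+1}/Z_i\le\kappa^2G_i$. In any other round, $Z_{i+1}/Z_i=G_i$. Consequently,

$$1\le Z_{n+1}\le\frac{|\mathcal H|}{\delta}\,\kappa^{2F_n}\exp\Big(-c\sum_{i\le n}I_i\Big).$$

The number of unsuccessful rounds is at most

$$\sum_{i\le n}I_i+F_n\le\frac{\Lambda+F_n(2\ln\kappa+c)}{c}.$$

Since $J\ge2$ and $\kappa\le9J^{3/2}$, we have $2\ln\kappa+c\le10\ln J$. This proves (3).

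Without faults, at most $b$ rounds are unsuccessful. A successful nominee remains equivalent to the truth when advanced by the actions played. So at least $b+1$ nominees are correct at the end, and at most $b$ are incorrect. The output is therefore correct, and the number of steps is at most $(2b+1)\ell$. ∎

### C.5 Proof of Corollary 3.2

Run COIN in Regime I, and suppose that its output $\hat T$ is correct. Play one fixed action $a$ for $N$ steps. The learned and true automata now lie on $a$-cycles, of lengths $\hat k\le N$ and $k^*\le N$. The learner knows $\hat k$.

Consider two words from this point that have the same learned endpoint, and whose lengths are congruent modulo $\hat kk^*$. Prefix the shorter word with copies of $a^{\hat kk^*}$ until their lengths agree. This changes no endpoint in either automaton, so (1) shows that the true endpoints agree. The true state is therefore a function of the learned state and the time modulo $\hat kk^*$.

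For each $j\in[N]$, maintain a candidate automaton whose state is the learned state together with the time modulo $\hat kj$. It has at most $N^3$ states. Record rewards on its state-action pairs, and discard it if one pair produces two different rewards. Candidate $k^*$ is never discarded.

First, while a surviving candidate has a reachable unvisited pair, visit that pair by a shortest path. There are at most $N^4A$ such visits, each taking at most $N^3$ steps. Reachable sets only shrink, so this phase never needs to resume.

Next, among the surviving candidates, choose a reachable simple cycle with the largest recorded mean. Travel to it and follow it until its candidate is discarded, then choose again.

Candidate $k^*$ always offers a mean of at least $\rho^*$. To see this, travel to an optimal true cycle and repeat it until the candidate's state recurs at the start of a lap. The resulting closed walk has mean $\rho^*$, so it contains a simple cycle with at least that mean.

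Each choice thus incurs regret at most $2N^3$, from the approach and one unfinished or contradicted lap. There are at most $N$ choices. Adding the identification and exploration steps proves the first bound.

In Regime III, $\hat T$ is isomorphic to $T^*$. Visiting every pair and then following an optimal cycle adds regret at most $NA(D+1)+D+N$. ∎

### C.6 Proofs for Section 4

**Proof of Proposition 4.1.** After any word $u$, let both systems display $(T(y,u),T'(y',u))$. By (1), this pair is determined by the time and either coordinate. It therefore defines a table for each system. Fill any remaining entry for a state $s$ with $(s,s)$. The two coordinate projections are the required encoders. ∎

**Proof of Theorem 4.2.**

*Dynamics.* Start at the root of a complete binary tree with $q$ leaves. At an internal node, one non-wait action moves left and the others move right. In the *base automaton*, all $M=q(A-1)$ non-wait transitions out of leaves lead to a state $g$. From $g$, non-wait actions lead through a corridor of $d$ states and back to the root.

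In automaton $e$, one of these $M$ transitions, denoted $e$, leads instead to a new state $g'$. Non-wait actions from $g'$ enter the same corridor. All these automata satisfy the stated bounds on $N$ and $D$.

After any common action sequence, automaton $e$ is inequivalent to the base automaton. Indeed, we can return to the root and then compare $e$ with another exit.

*Observations.* States other than $g$ and $g'$ display their names. Divide time into intervals of length $d$, so that the interaction meets $B$ intervals. For each interval, independently draw a vector of $K$ independent $\mathrm{Bernoulli}(p)$ bits, where $p=1/(20B)$.

When encoder $i$ is the true one, $g$ displays this vector with bit $i$ set to zero, and $g'$ displays it with bit $i$ set to one. Encoder $i$ reads that bit to distinguish the two states. A learner that succeeds on every table also succeeds on these random tables.

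Let $P_{e,i}$ be the law of the interaction for automaton $e$ and encoder $i$. Let $P_0$ be the law for the base automaton and encoder $1$. Let $\bar P$ be the law when the vectors are displayed unmodified. Then

$$\mathrm{TV}(P_0,\bar P)\le Bp=1/20.$$

*A rarely tested exit.* Because of the corridor, each interval meets at most one stay in $\{g,g'\}$. Let $n_e$ count the intervals that meet a stay entered through $e$. Then $\sum_en_e\le B$. Choose $e$ with $\bar{\mathbb E}\,n_e\le B/M$, and set $k=\lfloor10B/M\rfloor$. Markov's inequality gives $\bar P(n_e>k)\le1/10$.

Let $\mathcal E$ be the event that $n_e\le k$ and the output is correct for the base automaton. Then

$$\bar P(\mathcal E)\ge\tfrac34-\tfrac1{20}-\tfrac1{10}=\tfrac35.$$

*Indistinguishability.* Let $P'_i$ follow $P_{e,i}$, except that vectors are left unmodified from the $(k+1)$-st interval counted by $n_e$ onward. These two laws agree on events contained in $\{n_e\le k\}$.

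The likelihood ratio $L_i=dP'_i/d\bar P$ has one factor for each newly seen vector $\zeta$. That factor is $\zeta_i/p$, $(1-\zeta_i)/(1-p)$, or $1$, and its form is determined before $\zeta$ is seen. Under $\bar P$, the factors for distinct coordinates are conditionally independent with mean one. Thus $\bar{\mathbb E}[L_iL_j]=1$ for $i\ne j$. Also,

$$\bar{\mathbb E}[L_i^2]\le\max L_i\le p^{-k}(1-p)^{-B}\le2p^{-k}.$$

The mixture $P'=\frac1K\sum_iP'_i$ therefore satisfies $\chi^2(P'\,\|\,\bar P)\le2p^{-k}/K$.

Suppose that $K\ge50p^{-k}$. Then $\mathrm{TV}(P',\bar P)\le\frac12\sqrt{\chi^2}\le1/10$, so some $i$ has $P_{e,i}(\mathcal E)\ge1/2$. On $\mathcal E$, the output is wrong for automaton $e$. This contradicts the success probability of $3/4$.

Hence $K<50(20B)^k$, and

$$\ln\frac K{50}<k\ln(20B)\le\frac{10B\ln(20B)}{q(A-1)}.\qquad∎$$
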